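# Vision Transformers provably learn spatial structure from almost every initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi, Sander and Li (2022) proved that a Vision Transformer (ViT) with positional attention learns a hidden partition of the image patches. Their attention matrix starts with a large diagonal, so every patch is pointed at its own set before training begins. What does the model learn without this hint? We answer this question for the cubic activation by describing all stable points of the loss. From almost every initialization, gradient flow with a normalized value vector and small weight decay generalizes, and almost every attention row becomes nearly uniform on one set. From an i.i.d. initialization, this is almost never the set of the querying patch, but the partition can still be read from which patches are attended together. The landscape owes this property to the distractor patches, and we find the sharp threshold. At margin $\mu$, one distractor every $e^{(1-\varepsilon)\mu}$ images removes all bad local minima. With one distractor every $e^{(1+\varepsilon)\mu}$ images, training can ignore a constant fraction of the image forever.

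## 1 Introduction

ViTs recover the layout of an image although their architecture does not encode it (Dosovitskiy et al., 2021). Jelassi et al. (2022) explain this in a model where the $D$ patches are divided into $L$ hidden sets of size $C$. In each image, one set carries the label, and a few patches elsewhere carry the same feature with random signs. We call these patches *distractors*. They show that gradient descent makes each patch attend to its own set, a phenomenon they name *patch association*.

Their classifier sums over the rows of the attention matrix, so permuting the rows does not change the loss. Their Theorem 3.2 gives an example: a model in which each set attends to the next one also generalizes. What breaks this symmetry in their analysis is the initialization. The diagonal is frozen at a large value, and all other entries start near zero.

This leads to the question we study: **is a relabeling of the rows the only thing that can go wrong?** There are many other candidates. Rows could collapse onto single patches, stay diffuse, mix several sets, or crowd onto a few sets and abandon the rest.

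**Contributions.** We show that none of these failures affects more than a vanishing fraction of the rows or sets, provided that the images contain some distractors.

– In Section 2, we define a form of patch association that does not depend on the order of the rows. Section 3 gives the setting.

– In Section 4, we prove that every stable point of the idealized risk recovers the structure and generalizes (Theorem 4.1). The same then holds for gradient flow on the empirical risk, from almost every initialization (Theorem 4.2). The signal location need not be uniformly distributed.

– From an i.i.d. initialization, only a fraction $1/L$ of the patches attend to their own set (Corollary 4.3). The original definition thus misses structure that the model has learned.

– In Section 5, we show that our lower bound on the number of distractors is sharp (Theorem 5.1).

**Notation.** We write $\mathrm{Top}_C(a)=\mathcal S$ if $|\mathcal S|=C$ and every entry of $a$ in $\mathcal S$ strictly exceeds every other entry. Asymptotic notation refers to $D\to\infty$. Hidden constants may depend on the constants $K,\varepsilon$ below, and $\tilde O$ hides factors $D^{o(1)}$. All estimates are uniform over attention matrices and indices.

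## Related work

**Theory for positional attention.** The closest work is Jelassi et al. (2022), whose data and model we use. Later analyses cover sparse token selection (Wang et al., 2024) and causal graphs (Nichani et al., 2024). Zhang et al. (2026) prove tight rates for a class of teachers that includes convolution with pooling. They start from zero and observe a target at every position, which identifies the rows. These works follow a trajectory from a prescribed initialization. To our knowledge, no guarantee for patch association from arbitrary initialization was known.

**Attention collapse.** Varre et al. (2026) show that gradient flow on a value–softmax model drives attention to a single token. In our setting, distractors oppose this tendency and spread each row over a whole set.

**Landscapes and noise.** Benign landscapes are known for orthogonal tensor decomposition (Ge et al., 2015) and for two-layer networks with a specially designed loss (Ge et al., 2018). Standard losses often have spurious minima (Safran and Shamir, 2018), including for non-overlapping convolutions (Du et al., 2018). Zhou et al. (2019) escape the latter by injecting noise into the algorithm. Our noise is already in the data. That noise regularizes is classical (Bishop, 1995), and Mianjy et al. (2018) show that dropout equalizes hidden units. Our count of the rows that mix several sets is modeled on the Shapley–Folkman lemma (Starr, 1969).

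## 2 Defining association up to relabeling

Let $\mathcal S_1,\dots,\mathcal S_L$ partition $[D]$ into sets of size $C$. Let $S$ be a row-stochastic $D\times D$ matrix with rows $s_i$ and entries $s_{ij}$. Fix $\varepsilon\in(0,1)$ and put $\eta=C^{-\varepsilon/2}$.

**Definition 2.1 (Aligned rows).** Row $i$ is *aligned* with $\mathcal S_m$ if its $\ell_1$ distance to the uniform distribution on $\mathcal S_m$ is less than $3\eta$.

**Definition 2.2 (Co-attention).** A patch $j\in\mathcal S_m$ is *recovered by co-attention* if
$$\mathrm{Top}_C\big((S^\top S)_{j,\cdot}\big)=\mathcal S_m .$$

Patch association asks which patches $j$ attends to. Co-attention asks which patches are attended together with $j$. The matrix $S^\top S$, like the loss, is unchanged when the rows are permuted.

## 3 Setting

**Assumption 1 (Data distribution).** Let $w^*\in\mathbb R^d$ be a unit vector. Draw independently a uniform label $y\in\{\pm1\}$ and a signal index $\ell\in[L]$ with law $\pi$. Put $\delta_j=0$ on $\mathcal S_\ell$. Elsewhere, the $\delta_j$ are independent, equal to each of $\pm1$ with probability $q/2$, and zero otherwise. The patches are
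$$X_j=y z_jw^*+\xi_j,\qquad z=\mathbf 1_{\mathcal S_\ell}+\delta,\qquad \xi_j\overset{\text{i.i.d.}}{\sim}\mathcal N\big(0,(I-w^*w^{*\top})/d\big).$$

For uniform $\pi$, this is the distribution of Jelassi et al. (2022). An image has about $M:=qD$ distractors on average.

**ViT model.** Let $S$ be the row-wise softmax of $A\in\mathbb R^{D\times D}$, and let $v$ be a unit vector. The model is
$$F(X)=\sum_{i=1}^D\sigma\Big(R\sum_{j=1}^Ds_{ij}\langle v,X_j\rangle\Big),\qquad \sigma(x)=x^3+\nu x. \tag{T}$$
We write the fixed scale as $R^3=\bar\alpha=\mu/C$. If $v=w^*$ and each row is uniform on its own set, the cubic term gives margin $\mu$ on an image without distractors.

**Algorithm.** Given $N$ samples, we run gradient flow, with $v$ on the sphere, on
$$\frac1N\sum_{n=1}^N\log\big(1+e^{-y[n]F(X[n])}\big)+\frac\omega2\|A\|_F^2. \tag{E}$$
The diagonal of $A$ may be trained or frozen at arbitrary fixed values.

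**Assumption 2 (Parameters).** For a constant $K\ge2$ and a sufficiently large absolute constant $K_0$,
$$\log D\le C\le(\log D)^K,\qquad(\log C)^2\le\mu\le(\log C)^K,\qquad 1/K\le L\pi_m\le K,$$
$$d\ge D^{K_0},\qquad \nu=d^{-1/2},\qquad N\ge d^{K_0}.$$

Both assumptions hold throughout, and $D$ is sufficiently large. Our positive results also require
$$e^{-(1-\varepsilon)\mu}\le M\le C^{3-\varepsilon}. \tag{C}$$
We put $B=\max\{0,\log(1/M)\}$, so that $B\le(1-\varepsilon)\mu$. This range includes $M\gg C^2$, where the distractors swamp the signal in the plain sum of the patches.

**Idealized problem.** Dropping $\xi$ and $\nu$, and writing $\alpha=\bar\alpha\langle v,w^*\rangle^3$, gives the risk
$$\mathcal L(S,\alpha)=\mathbb E\log(1+e^{-f}),\qquad f=\alpha\sum_it_i^3,\qquad t_i=\langle s_i,z\rangle. \tag{P}$$
We study it on all stochastic matrices, including those with zero entries.

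## 4 Learning spatial structure from almost every initialization

### 4.1 The landscape in the idealized case

Let $\psi(x)=1/(1+e^x)$, and define
$$r=\psi(f),\qquad g_{ij}=\mathbb E[r\,t_i^2z_j],\qquad\lambda_i=\mathbb E[r\,t_i^3]=\sum_js_{ij}g_{ij}.$$
Then $\partial_{s_{ij}}\mathcal L=-3\alpha g_{ij}$ and $\partial_\alpha\mathcal L=-\sum_i\lambda_i$. The Hessian in a direction $U$ with rows $u_i$ is
$$-6\alpha\sum_i\mathbb E[r\,t_i\langle u_i,z\rangle^2]+9\alpha^2\,\mathbb E\Big[r(1-r)\Big(\sum_it_i^2\langle u_i,z\rangle\Big)^2\Big].$$
The next definition relaxes the first- and second-order conditions for a local minimum in $S$.

**Definition 4.1.** Let $0<\alpha\le\bar\alpha$. The pair $(S,\alpha)$ is *critical* if
$$g_{ik}\le g_{ij}+D^{-4}\quad\text{for all }i,j,k\text{ with }s_{ij}>0. \tag{1}$$
It is *stable* if, in addition, every $U$ that has zero row sums and vanishes where $S$ vanishes satisfies
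$$\sum_i\mathbb E[r\,t_i\langle u_i,z\rangle^2]\le2\alpha\,\mathbb E\Big[r\Big(\sum_it_i^2\langle u_i,z\rangle\Big)^2\Big]+D^{-4}\|U\|_F^2. \tag{2}$$

**Theorem 4.1.** Assume (C). Every stable pair with $\alpha\ge(1-1/D)\bar\alpha$ has the following properties.

1. All but at most $2L=2D/C$ rows are aligned with some set.
2. No set has more than $\big(1+\frac{B+O(\log C)}{\mu}\big)C$ aligned rows.
3. All but $o(D)$ patches are recovered by co-attention.
4. $\mathbb E\,r\le O(C^7)\,e^{B-\mu}$.

When $M\ge1$, the first two items imply that $S$ is, up to a permutation of its rows, within average $\ell_1$ distance $o(1)$ per row of the matrix that averages each set. Relabeling is then the only remaining ambiguity.

We sketch the proof, which is given in Appendices A–C.

**Pull and push.** Let $x_{im}=\sum_{j\in\mathcal S_m}s_{ij}$. For every attention matrix and every $j\in\mathcal S_m$,
$$g_{ij}=p_mx_{im}^2-n_js_{ij}^2+\tilde O(D^{-2}),\qquad p_m=\mathbb E[r\mathbf 1_{\ell=m}],\quad n_j=-\mathbb E[r\delta_j]\ge0. \tag{3}$$
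The signal pulls a row towards a set, and the distractors push it away from individual patches.

– **Step I.** The pull is constant within a set. At a critical point the push must be nearly constant too, which makes the rows flat on every set that matters.

– **Step II.** The pull of a set decays exponentially with its margin, while the push does not. A set with too many rows therefore repels them.

– **Step III.** A row that mixes several sets has a direction along which the first term of the Hessian is negative. Along these directions, the second term is close to a form of rank $L$, so it cannot stabilize many more than $L$ rows.

### 4.2 From the idealized landscape to the realistic learning process

**Theorem 4.2.** Assume (C). With probability at least $1-1/d$ over the sample, there is $\omega_0>0$ with the following property. For every $\omega\in(0,\omega_0)$ and almost every initialization, gradient flow on (E) converges. Its limit satisfies items 1–3 of Theorem 4.1, and
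$$\langle v,w^*\rangle\ge1-d^{-4},\qquad\mathbb P[yF(X)\le0]\le O(C^7)\,e^{B-\mu}=o(1).$$

The proof is in Appendix D. The theorem applies to Gaussian initializations of any variance. For these, patch association in its original sense fails.

**Corollary 4.3.** Train all entries of $A$. Let its initial rows be i.i.d. with a density, and let the initial $v$ be uniform, all independently of each other and of the sample. Then the expected fraction of patches $i$ for which $\mathrm{Top}_C(A_{i,\cdot})$ is the set containing $i$ is at most $1/L$, at every time and in the limit.

*Proof.* The flow commutes with row permutations, so the rows remain exchangeable. Thus $\mathbb P[\mathrm{Top}_C(A_{i,\cdot})=\mathcal S_m]$ does not depend on $i$. These probabilities sum to at most one over $m$, and each set contains $C$ patches. The expected count is therefore at most $C$. ∎

## 5 Distractors are necessary

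**Theorem 5.1.** Suppose $0\le M\le e^{-(1+\varepsilon)\mu}$. With probability at least $1-1/d$ over the sample, there is a nonempty open set of initializations from which, for all sufficiently small $\omega$ and at all times:

1. a fixed family of at least $\varepsilon L/4$ sets receives total attention less than $1/D$, summed over all rows;
2. the population logistic risk is at least $\varepsilon/(8K)$.

The proof is in Appendix E. The threshold is thus $M=e^{-(1+o(1))\mu}$. To free a constant fraction of the sets, some of the others must reach margin $(1+\Omega(1))\mu$. They can keep their extra rows only if distractors are rarer than the loss at that margin.

## Conclusion, limitations and future works

In this model, the loss determines the spatial structure, and the initialization decides which row represents which set. The distractors, which make the classification problem hard, also remove its bad local minima.

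Our guarantee is asymptotic: we bound neither the training time nor $\omega_0$. Jelassi et al. (2022) treat finite time and general odd degrees, without normalizing $v$, from their particular initialization. Like them, we train $A$ rather than positional encodings that factor it. We do not know whether the landscape stays benign for higher degrees or for $M\ge C^3$.

## A Notations and basic estimates

In Appendices A–C, we assume (C) and $0<\alpha\le\bar\alpha<1$. We repeatedly use
$$C,e^\mu=D^{o(1)},\qquad\mu=C^{o(1)},\qquad\log C=o(\mu),\qquad q=D^{-1+o(1)}.$$
Write $\mathbb E_m$ for expectation given $\ell=m$. Put $\zeta_i=\langle s_i,\delta\rangle$, so that $t_i=x_{i\ell}+\zeta_i$. We have $\mathbb E_m|\zeta_i|\le q$ and $\mathbb E|t_i|=\tilde O(1/D)$. Define
$$\kappa_m=\alpha\sum_ix_{im}^3,\qquad c_j=\alpha\sum_is_{ij}^3,\qquad\rho_m=\psi(\kappa_m),\qquad W=\mathbb Er=\sum_mp_m,$$
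$$h(u)=\tfrac12\mathbb E[\psi(f-u)-\psi(f+u)].$$
Here $\kappa_m$ is the margin of set $m$ without distractors, and $c_j$ is the effect of a lone distractor at $j$. The function $h$ is nondecreasing and 1-Lipschitz.

Since $r$ is nonincreasing in each $z_j$,
$$\mathbb E_m[r\delta_jH]\le0\quad\text{whenever }H\ge0\text{ does not depend on }\delta_j. \tag{4}$$
Stochasticity of $S$ and Hölder's inequality give
$$\sum_m\kappa_m\le\mu L,\qquad\sum_jc_j\le D,\qquad\kappa_m/C^3\le\max_{j\in\mathcal S_m}c_j\le\kappa_m, \tag{5}$$
$$\alpha\sum_is_{ij}\le D^{2/3}c_j^{1/3},\qquad\alpha\sum_ix_{im}\le D^{2/3}\kappa_m^{1/3}. \tag{6}$$
The summands $x_{i\ell}$ and $s_{ij}\delta_j$ of $t_i$ have total absolute value at most one. In a mixed monomial of $t_i^3$, either the first two or the last two factors are different summands. Hence the mixed monomials have total absolute value at most $2Q_i$, where
$$Q_i=2x_{i\ell}\sum_js_{ij}|\delta_j|+\sum_{j\ne k}s_{ij}s_{ik}|\delta_j\delta_k|. \tag{7}$$

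**Lemma A.1.** For every stochastic matrix $S$:

(a) Expansion (3) holds. This uses only the upper bound on $M$.

(b) $f=\kappa_\ell+\sum_jc_j\delta_j+\Delta$, where $\mathbb E_m|\Delta|\le\tilde O(D^{-1/3})(1+\kappa_m)^{1/3}$.

(c) $n_j/q\ge h(c_j/4)-\tilde O(1/D)$, and $|n_j/q-h(c_j)|\le\tilde O(D^{-1/3})(1+c_j)^{1/3}$.

(d) $h(u)\ge e^{-2\mu}C^{-O(1)}\min(u,1)$ for $u\ge0$.

*Proof.* (a) We have $g_{ij}=\mathbb E[rt_i^2\mathbf 1_{\ell=m}]+\mathbb E[rt_i^2\delta_j]$. The events $\ell=m$ and $\delta_j\neq0$ have probability $\tilde O(1/D)$. Conditionally on them, $t_i$ differs from $x_{im}$, respectively $s_{ij}\delta_j$, by $\tilde O(1/D)$ in mean absolute value. Since $r,|t_i|\le1$, (3) follows.

(b) We have $|\Delta|\le2\alpha\sum_iQ_i$ and $\mathbb E_mQ_i\le2qx_{im}+q^2$. Apply (6).

(c) Let $f^\pm=\alpha\sum_i(t_i\pm s_{ij})^3$. On the event $z_j=0$, these are the values of $f$ after setting $\delta_j=\pm1$. That event has probability $1-\tilde O(1/D)$, so
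$$n_j/q=\tfrac12\mathbb E[\psi(f^-)-\psi(f^+)]+\tilde O(1/D).$$
The first claim follows from $(t+s)^3-t^3\ge s^3/4$, valid for all real $t$ and $s\ge0$. The second follows from $|f^\pm-f\mp c_j|\le6\alpha\sum_is_{ij}|t_i|$ and (6).

(d) By (5), $\kappa_\ell\le2\mu$ with probability at least $1/(2K)$. Fix such an $\ell$. Outside $\mathcal S_\ell$, each $\delta_j$ has the law of a difference of two independent Bernoulli variables with a common parameter at most $q$. Thus $\sum_jc_j\delta_j$ has the law of $Y-Y'$, where $Y,Y'\ge0$ are i.i.d. with mean at most $M$. By Markov's inequality and Cauchy–Schwarz,
$$\mathbb P[|Y-Y'|\le1]\ge\sum_{k=0}^{\lfloor2M\rfloor}\mathbb P[k\le Y<k+1]^2\ge\frac1{4(2M+1)}.$$
With (b), this gives $\mathbb P[|f|\le2\mu+2]\ge C^{-O(1)}$. On that event, $-\psi'=\Omega(e^{-2\mu})$ throughout $[f-1,f+1]$. ∎

## B Critical points

In this appendix, $(S,\alpha)$ is critical. Call a set *light* if $c_j<C^{-4}$ for all its patches, and *loaded* otherwise. Put $\kappa=\max\{1,\kappa_1,\dots,\kappa_L\}$ and $\theta=3\mu/C^3$.

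### B.1 Rows are flat and sets are not overloaded

**Lemma B.1.**

(a) For each loaded set $\mathcal S_m$ there are numbers $\chi_j=(1+\tilde O(D^{-1/6}))/C$, $j\in\mathcal S_m$, such that for all $i$,
$$|s_{ij}-\chi_jx_{im}|\le\tilde O(D^{-1/2}),\qquad|s_{ij}^3-\chi_j^3x_{im}^3|\le\tilde O(x_{im}/D).$$

(b) $W\le O(C^7)e^{B-\kappa}$ and $\kappa\le\mu+B+O(\log C)\le2\mu$. Moreover, $c_j\le\theta$ for all $j$.

(c) Given $\ell=m$, we have $f=\kappa_m+o(1)$ outside an event of probability $\tilde O(D^{-1/3})$. In particular, $p_m=(1+o(1))\pi_m\rho_m\ge D^{-1-o(1)}$.

*Proof.* For all $i$ and all $j,k\in\mathcal S_m$,
$$n_js_{ij}^2\le n_ks_{ik}^2+\tilde O(D^{-2}), \tag{8}$$
$$n_js_{ij}^2\le p_mx_{im}^2+\tilde O(D^{-2}). \tag{9}$$
Both are trivial if $s_{ij}=0$. Otherwise they follow from (1) and (3). For (9), compare $j$ with a patch on which row $i$ has weight at most $1/D$.

**A crude bound on the margins.** Suppose $\kappa_m\ge1$, and let $j$ maximize $c_j$ on $\mathcal S_m$. Multiply (9) by $\alpha s_{ij}$ and sum over $i$. By (6),
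$$n_jc_j\le p_m\kappa_m+\tilde O(D^{-4/3})\kappa_m^{1/3}.$$
By (5), $p_m\ge n_j/C^3-\tilde O(D^{-4/3})$. Lemma A.1(c,d) and $qL\ge e^{-B}/C$ now give
$$\mathbb E_mr\ge\frac{e^{-B}\,h(C^{-3}/4)}{2KC^4}\ge e^{-3\mu}C^{-O(1)}. \tag{10}$$
On the other hand, given $\ell=m$ we have $t_i^3\ge x_{im}^3/4+\zeta_i^3$, so $f\ge\kappa_m/4-\sum_i|\zeta_i|$. The last sum has mean at most $M$. Hence
$$\mathbb E_mr\le8M/\kappa_m+e^{-\kappa_m/8}\le8(M+1)/\kappa_m.$$
Comparing with (10) gives $\kappa\le D^{o(1)}$.

**Flatness.** Let $\mathcal S_m$ be loaded, let $j$ maximize $c_j$ on it, and let $k\in\mathcal S_m$. By Lemma A.1(c,d) and the monotonicity of $h$,
$$n_j\ge D^{-1-o(1)},\qquad n_k\le(1+\tilde O(D^{-1/3}))n_j.$$
Then (8) gives $s_{ij}\le(1+\tilde O(D^{-1/3}))s_{ik}+\tilde O(D^{-1/2})$. Taking $\ell_3$ norms over $i$ yields $0\le c_j-c_k\le\tilde O(D^{-1/6})$. Since $h$ is Lipschitz, $n_k=(1+\tilde O(D^{-1/6}))n_j$.

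Choose $\chi_k$ proportional to $n_k^{-1/2}$, with sum one on $\mathcal S_m$. By (8), the numbers $(s_{ik}/\chi_k)^2$, $k\in\mathcal S_m$, differ by $\tilde O(1/D)$. Since $x_{im}$ is a weighted average of the $s_{ik}/\chi_k$,
$$|s_{ik}^2-\chi_k^2x_{im}^2|\le\tilde O(1/D).$$
This proves (a), using $|a-b|^2\le|a^2-b^2|$ and $|a^3-b^3|\le(a+b)|a^2-b^2|$ for $a,b\ge0$.

Summing the cubic estimate over $i$ and using (6) gives $c_k=\chi_k^3\kappa_m+\tilde O(D^{-1/3})$. Thus $c_k\le1.1\kappa/C^3$. The same bound is immediate on light sets.

**The sharp bound on the margins.** By Chernoff's bound, there are at most $2C^{3-\varepsilon}$ distractors, except with probability $e^{-C^2/3}\le1/D$. By Lemma A.1(b), given $\ell=m$,
$$|f-\kappa_m|\le4\kappa C^{-\varepsilon}\quad\text{with probability }1-\tilde O(D^{-1/3}). \tag{11}$$
If $\kappa>1$, choose $m$ with $\kappa_m=\kappa$. Then $\mathbb E_mr\le e^{-\kappa/2}+\tilde O(D^{-1/3})$, and (10) gives $\kappa\le7\mu$. Now (11) proves (c), because $\log\psi$ is 1-Lipschitz and every $\rho_m$ is at least $D^{-o(1)}$.

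Since $-\psi'=\psi(1-\psi)$ and all $\kappa_m\ge0$, part (c) gives $h(u)=\Omega(uW)$ for $0\le u\le1$. Substituting in (10) for the set of largest margin yields $e^{-\kappa}=\Omega(e^{-B}WC^{-7})$. This is also true when $\kappa=1$. Finally, Jensen's inequality and (5) give
$$W=\Omega\Big(\frac1L\sum_me^{-\kappa_m}\Big)=\Omega(e^{-\mu}).$$
These two bounds and $c_k\le1.1\kappa/C^3$ prove (b). ∎

### B.2 The influence of a distractor

For $j\notin\mathcal S_m$, put $J_{jm}=\theta+\alpha\sum_is_{ij}x_{im}^2$. Put $J_{jm}=0$ otherwise, and let $\beta=q\theta L$. Hölder's inequality, (6) and (C) give
$$J_{jm}=O(\mu/C),\qquad q\sum_mJ_{jm}\le2\beta,\qquad\beta=o(1/C). \tag{12}$$
Let $r_j^\pm$ be $r$ with $\delta_j$ set to $\pm1$. Write $\bar r_j=(r_j^++r_j^-)/2$ and $\nabla_jr=(r_j^--r_j^+)/2\ge0$.

**Lemma B.2.** Fix $m$ and $b\in\mathbb R^D$.

(a) $\mathbb E_m[r\prod_{k\in T}|\delta_k|]=(1+o(1))\rho_mq^{|T|}$ for $T\subset[D]\setminus\mathcal S_m$ with $|T|\le4$.

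(b) $\mathbb E_m[r\langle b,\delta\rangle]=o(\rho_m\sqrt q\|b\|)$ and $\mathbb E_m[r\langle b,\delta\rangle^2]=\rho_mq\big(\sum_{k\notin\mathcal S_m}b_k^2+o(\|b\|^2)\big)$.

(c) If $b\ge0$, then $\mathbb E_m[r\langle b,\delta\rangle]\ge-O(q\rho_m)\sum_kb_kJ_{km}$.

(d) If $j\notin\mathcal S_m$ and $b_j=0$, then (c) also holds with $\bar r_j$ in place of $r$, and
$$\mathbb E_m\bar r_j=(1+o(1))\rho_m,\quad\mathbb E_m\nabla_jr=O(J_{jm}\rho_m),\quad\mathbb E_m[\nabla_jr\,\langle b,\delta\rangle^2]=O(J_{jm}\rho_mq\|b\|^2).$$

*Proof.* Fix $T$ as in (a), and let $\zeta_i'=\sum_{k\notin T}s_{ik}\delta_k$. For $j\in T$ and all $\delta_T\in[-1,1]^T$,
$$\Big|\frac{\partial f}{\partial\delta_j}\Big|\le O(\alpha)\sum_is_{ij}\Big(x_{im}^2+\sum_{k\in T}s_{ik}^2+\zeta_i'^2\Big)\le O\Big(J_{jm}+\alpha\sum_is_{ij}\zeta_i'^2\Big).$$
Here we used $\alpha\sum_is_{ij}s_{ik}^2\le c_j^{1/3}c_k^{2/3}\le\theta$. The random term has mean at most $qD^{2/3}$, so it exceeds $\theta$ with probability $\tilde O(D^{-1/3})$. Also, Lemma B.1(c) remains valid given $\delta_T=0$, an event of probability at least $1/2$.

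There is therefore an event determined by $(\delta_k)_{k\notin T}$, of probability $1-\tilde O(D^{-1/3})$, on which for all values of $\delta_T$,
$$r=(1+o(1))\rho_m,\qquad\nabla_jr=O(J_{jm}\rho_m)\quad(j\in T).$$
Since $r\le1$ and $\theta\rho_m\ge D^{-o(1)}$, it follows that, given $\ell=m$ and any value of $\delta_T$,
$$\|r-\rho_m\|_{L^2}=o(\rho_m),\qquad\|\nabla_jr\|_{L^2}=O(J_{jm}\rho_m).$$
This gives (a) and the first two displayed estimates in (d). It gives (c), for both $r$ and $\bar r_j$, because $\mathbb E_m[r\delta_k]=-q\,\mathbb E_m\nabla_kr$. Cauchy–Schwarz gives the first estimate in (b).

For the two quadratic estimates, split $\langle b,\delta\rangle^2$ into $\sum_kb_k^2\delta_k^2$ and its off-diagonal part. Treat each diagonal term by conditioning on $\delta_k$. The off-diagonal part has mean zero and $L^2$ norm at most $\sqrt2q\|b\|^2$, so Cauchy–Schwarz applies to it. ∎

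### B.3 Every row helps the classifier

Put $\gamma=C^{-1/2}$ and $p_{\max}=\max_mp_m$. Call a set *needy* if $p_m\ge\gamma p_{\max}$. Define
$$V_i=q\|s_i\|^2,\qquad\Lambda_i=\max_{m\text{ needy}}p_m(x_{im}^2+V_i).$$
When we consider a single row, we drop the index $i$. Note that $\|x\|^2\le C\|s\|^2$ and $q^2\le MV$.

**Lemma B.3.** Every row satisfies $\lambda\ge\Lambda/2\ge p_{\max}V/2\ge D^{-3-o(1)}$.

*Proof.* Only the first inequality needs an argument. Let $m$ attain $\Lambda$, and choose $j\in\mathcal S_m$ with $s_j\le x_m/C$. By (1), $\lambda\ge g_j-D^{-4}$. By Lemma B.2(a,b) and $q\sum_{k\in\mathcal S_m}s_k^2\le qx_m^2$, the event $\ell=m$ contributes $(1+o(1))\Lambda$ to $g_j$.

For $m'\ne m$, put $t'=t-s_j\delta_j$. Then
$$\mathbb E_{m'}[rt^2\delta_j]=q\,\mathbb E_{m'}\big[2s_j\bar r_jt'-\nabla_jr\,(t'^2+s_j^2)\big].$$
By Lemma B.2(d) and (12), these events together contribute at least
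$$-O(q)\sum_{m'}p_{m'}J_{jm'}x_{m'}^2-O(\beta p_{\max})(V+s_j^2+qs_j).$$
In the first term, the needy sets contribute $O(\beta\Lambda)$. The other sets contribute
$$O(q\gamma p_{\max}\mu\|x\|^2/C)=O(\gamma\mu\Lambda).$$
For the second term, use $p_{\max}\le p_m/\gamma$ and
$$qs_j\le\sqrt{MV}\,x_m/C\le\sqrt C(x_m^2+V).$$
That term is then $O(\beta C\Lambda)$. All three errors, and $D^{-4}$, are $o(\Lambda)$. ∎

## C Stable points

Let $(S,\alpha)$ be as in Theorem 4.1, so that $\alpha\ge8/C$. Lemma B.1(a) and the definition of a light set give
$$s_{ij}\le2/C\ \text{ everywhere},\qquad s_{ij}\le1/C\ \text{ on light sets}. \tag{13}$$

### C.1 Rows are not spread thinly over needy sets

**Lemma C.1.** For every row, $\tau:=\sum_mp_mx_m$ satisfies $\tau V=O(\gamma\lambda)$.

*Proof.* If $\tau\le2\gamma p_{\max}$, apply Lemma B.3. If some needy set has $x_m\ge D^{-2/5}$, then $\lambda\ge D^{-9/5-o(1)}$, while $\tau V=\tilde O(D^{-2})$. We show that the remaining case contradicts stability.

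In that case, the needy sets carry mass at least $\gamma$, and each carries less than $D^{-2/5}$. Choose patches $j\in\mathcal S_m$ and $k\in\mathcal S_{m'}$ in the support of the row, in two different needy sets. Note that $q\tau\ge D^{-2-o(1)}$.

By Lemma B.2(c),
$$\mathbb E[rt\mathbf 1_{\ell=m}]\ge p_mx_m-O(qp_{\max}\mu/C).$$
Given $\ell\ne m$, the mean of $rt\delta_j^2$ equals that of $q(\bar r_jt'-s_j\nabla_jr)$, where $t'=t-s_j\delta_j$. Lemma B.2(d) and (12) give
$$\mathbb E[rt\delta_j^2]\ge(1-o(1))q(\tau-p_mx_m)-O(\beta p_{\max})(q+s_j).$$
Both $\mu/C$ and $\beta$ are $o(\gamma)$, and $\beta p_{\max}s_j=o(p_mx_m)$. Adding the two bounds yields
$$\mathbb E[rtz_j^2]\ge(1-o(1))q\tau.$$

Next, $t^4\le|t|^3\le x_\ell^3+\sum_ls_l^3|\delta_l|+2Q$. When $z_j\ne0$, the summand of $t$ that contains patch $j$ has size at most $x_m$. Separating it in (7) gives
$$\mathbb E[Qz_j^2]=\tilde O(x_mD^{-2}+D^{-3}).$$
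Lemma B.2(a) then shows
$$\mathbb E[rt^4z_j^2]\le O(q\tau)+O(q)(p_m+qW)\sum_ls_l^3+\tilde O(D^{-11/5}).$$
By (13), $\alpha\sum_ls_l^3=O(\theta)$. Since $W\le Lp_{\max}$, we obtain $\alpha\,\mathbb E[rt^4z_j^2]=o(q\tau)$.

The same estimates hold for $k$. Finally,
$$\mathbb E|tz_jz_k|=\tilde O\big((x_m+x_{m'})D^{-2}+D^{-3}\big)=o(q\tau).$$
Apply (2) to the direction that moves unit mass from $k$ to $j$ in this row. The left side is at least $(2-o(1))q\tau$ and the right side is $o(q\tau)$, a contradiction. ∎

### C.2 The two terms of the Hessian

Let $s^{(m)}$ be the restriction of a row $s$ to $\mathcal S_m$.

**Lemma C.2.** Every row has a direction $u=\sum_m\tilde b_ms^{(m)}$, with $|\tilde b_m|\le2$ and $\sum_ju_j=0$, such that
$$\mathbb E[rt\langle u,z\rangle^2]\ge\big(1-\|x\|^2-O(\gamma)\big)\lambda.$$

*Proof.* Take $b$ uniform in $\{\pm1\}^L$ and $\tilde b_m=b_m-\langle b,x\rangle$. Write $t^{(m)}=\langle s^{(m)},z\rangle$. By (1), $|g_j-\lambda|\le D^{-4}$ on the support of the row. Expanding the square, the average over $b$ of the left side is
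$$\sum_m\mathbb E[rt(t^{(m)})^2]-\|x\|^2\lambda+O(D^{-4}).$$
Since $t=\sum_mt^{(m)}$, we have the identity
$$\lambda-\sum_m\mathbb E[rt(t^{(m)})^2]=\sum_m\mathbb E[rt^{(m)}H_m],\qquad H_m=(t-t^{(m)})^2+\sum_{m'\ne m}(t^{(m')})^2.$$
The variable $H_m$ is nonnegative and does not depend on $\delta$ inside $\mathcal S_m$. By (4), the event $\ell\ne m$ makes a nonpositive contribution to the $m$-th term. By Lemma B.2(b), the event $\ell=m$ contributes $O(p_mx_mV)$. The sum is thus at most $O(\tau V)=O(\gamma\lambda)$, by Lemma C.1. Finally, $D^{-4}=o(\gamma\lambda)$, and some $b$ does at least as well as the average. ∎

Set $\chi_j=0$ on light sets, and define $L$ random variables, common to all rows, by
$$\phi_m=\mathbf 1_{\ell=m}+\sum_{j\in\mathcal S_m}\chi_j^3\delta_j.$$

**Lemma C.3.** For $u$ as in Lemma C.2,
$$t^2\langle u,z\rangle=\sum_m\tilde b_mx_m^3\phi_m+E,\qquad\alpha\,\mathbb E[rE^2]=O(\mu C^{-\varepsilon})\lambda.$$

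*Proof.* Separating the mixed monomials from the cubes gives $E=E_1+E_2$, where $|E_1|\le4Q$ and
$$E_2=\sum_m\tilde b_m\sum_{j\in\mathcal S_m}(s_j^3-\chi_j^3x_m^3)\delta_j.$$
By (7) and Lemma B.2(a),
$$\mathbb E[rQ^2]\le O(p_{\max})\|x\|^2(V+q^2)+O(W)(V^2+Vq^2+q^4).$$
Use $q^2\|x\|^2\le qCV$, $q^2\le MV$ and $W\le Lp_{\max}$. The right side is then $O(1+LV)\,p_{\max}V$. By (13), $LV\le2M/C^2$. Hence
$$\alpha\,\mathbb E[rE_1^2]=O(\mu/C+\mu M/C^3)\lambda=O(\mu C^{-\varepsilon})\lambda.$$

By Lemma B.2(b),
$$\mathbb E[rE_2^2]\le O(q)\sum_m\sum_{j\in\mathcal S_m}(s_j^3-\chi_j^3x_m^3)^2.$$
By Lemma B.1(a), the loaded sets contribute $\tilde O(D^{-2})V=o(\lambda)$.

A light set has $\kappa_m<1$, so $p_m=\Omega(1/L)$. It is needy because $p_{\max}\le K/L$, and Lemma B.3 gives $x_m^2=O(L\lambda)$. By (13), the light sets contribute at most
$$O(q)C^{-3}\sum_{m\text{ light}}x_m^3=O(qLC^{-3})\lambda=O(\lambda).$$
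Multiplying by $\alpha\le\mu/C$ completes the proof. ∎

### C.3 Proof of Theorem 4.1

**Item 1.** Let $\mathcal I$ be the set of rows with $\|x_i\|^2\le1-\eta$. For $i\in\mathcal I$, take $u_i$ and $E_i$ from Lemmas C.2 and C.3. For $a\in\mathbb R^{\mathcal I}$, consider the direction with rows $a_iu_i/\sqrt{\lambda_i}$ on $\mathcal I$ and zero elsewhere.

On a subspace of dimension at least $|\mathcal I|-L$, the coefficients of all the $\phi_m$ on the right side of (2) cancel. We have $\gamma=o(\eta)$, $\|u_i\|\le2$ and $D^{-4}/\lambda_i=o(\eta)$. On this subspace, (2) therefore gives
$$\frac\eta2\|a\|^2\le2\alpha\,\mathbb E\Big[r\Big(\sum_{i\in\mathcal I}\frac{a_iE_i}{\sqrt{\lambda_i}}\Big)^2\Big].$$
The right side is a positive semidefinite form on $\mathbb R^{\mathcal I}$. By Lemma C.3, its trace is $O(\mu C^{-\varepsilon})|\mathcal I|=o(\eta)|\mathcal I|$. Thus $|\mathcal I|-L\le o(1)|\mathcal I|$, and $|\mathcal I|\le2L$.

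Every other row has $x_{im}>1-\eta$ for some $m$. This set is loaded by (5), since $\kappa_m\ge\alpha/8\ge1/C$. By Lemma B.1(a), the row is within $2\eta+\tilde O(D^{-1/6})<3\eta$ of the uniform distribution on $\mathcal S_m$.

**Items 2 and 4.** Each row aligned with $\mathcal S_m$ contributes at least $\alpha(1-2\eta)^3$ to $\kappa_m$. Item 2 follows from Lemma B.1(b). Averaging over the sets and using item 1 gives
$$\kappa\ge\alpha(C-2)(1-2\eta)^3=\mu-o(1).$$
Lemma B.1(b) now gives item 4.

**Item 3.** Let $e_j$ be the total attention paid to patch $j$ by rows that are not aligned with its set. By item 1, $\sum_je_j\le4\eta D$. By Markov's inequality, item 4 and Lemma B.1(c), all but $o(D)$ patches $j\in\mathcal S_m$ satisfy
$$e_j\le\sqrt\eta,\qquad\sum_{k\in\mathcal S_m}e_k\le\sqrt\eta\,C,\qquad\kappa_m\ge\varepsilon\mu/2.$$
Fix such a patch. The number of rows aligned with $\mathcal S_m$ is at least $\kappa_m/\alpha-\sqrt\eta\,C\ge\varepsilon C/3$, and at most $3C$. For $k\in\mathcal S_m$, Lemma B.1(a) gives $(S^\top S)_{jk}\ge\varepsilon/(4C)$.

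For $k\notin\mathcal S_m$, (13) gives
$$(S^\top S)_{jk}\le\frac2C\Big(e_j+\sum_{i\text{ aligned with }\mathcal S_m}s_{ik}\Big).$$
If $k$ lies in a loaded set, each term of the sum is $O(\eta/C)$ by Lemma B.1(a). If it lies in a light set, Hölder's inequality bounds the sum by $(3C)^{2/3}(c_k/\alpha)^{1/3}=O(C^{-1/3})$. In both cases, $(S^\top S)_{jk}=o(1/C)$. ∎

## D From the idealized to the realistic problem

Let $\widehat{\mathcal L}(S,v)$ be the empirical risk without weight decay, and put $a=\langle v,w^*\rangle$.

**Lemma D.1.** For every $q$, the population risk of (T) is a function $\Psi(S,a)$, and the following hold.

(a) $\Psi(S,a)$ and $\mathcal L(S,\bar\alpha a^3)$ differ by at most $D^{-30}$, as do their partial derivatives of order at most two.

(b) Removing the Gaussian noise changes $\partial_a\Psi$ by at most $\nu/2$.

(c) With probability at least $1-1/d$, the empirical and population risks differ by at most $d^{-6}$, uniformly in $(S,v)$, as do their partial derivatives of order at most two.

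*Proof.* The vector $(y\langle v,X_j\rangle)_j$ has the law of $az+\sqrt b\,G$, where $G$ is standard Gaussian and $b=(1-a^2)/d$. Derivatives of the loss of any fixed order grow polynomially in $D$ and in the norm of this vector. Differentiating a Gaussian expectation in $b$ applies half the Laplacian. Hence setting $b=0$ changes the risk and its first two derivatives by at most $D^{O(1)}/d$. Setting $\nu=0$ changes them by at most $D^{O(1)}\nu$. This gives (a) and (b) for large $K_0$.

For (c), the loss of one sample and its derivatives of order at most three are bounded by $(d+\|X\|_F)^{O(1)}$, for stochastic $S$ and $\|v\|\le1$. On $\|X\|_F\le3\sqrt D$, apply Hoeffding's inequality on a $d^{-O(1)}$-net, whose log-cardinality is $d^{O(1)}$. On the complement, the bound has expectation $e^{-\Omega(d)}$, so Markov's inequality suffices. ∎

**Lemma D.2.** Let $(A_n,v_n)$ be stationary points of (E) with positive semidefinite Hessians, for weight decays $\omega_n\to0$. Suppose that $(S_n,v_n)\to(S,v)$. Then, at $(S,v)$:

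(a) $\partial_{s_{ij}}\widehat{\mathcal L}\le\partial_{s_{ik}}\widehat{\mathcal L}$ whenever $s_{ij}>0$.

(b) The Hessian of $\widehat{\mathcal L}$ is nonnegative on the directions $U$ of Definition 4.1.

(c) The first- and second-order conditions in $v$ hold on the sphere.

*Proof.* (a) Fix a row $i$ and drop $n$. Put
$$Z=\sum_je^{A_{ij}},\qquad\Gamma_j=\sum_ks_{ik}\partial_{s_{ik}}\widehat{\mathcal L}-\partial_{s_{ij}}\widehat{\mathcal L}.$$
The $\Gamma_j$ are bounded, and $\sum_js_{ij}\Gamma_j=0$. For each trained entry, stationarity reads
$$e^{A_{ij}}\Gamma_j=\omega ZA_{ij}. \tag{14}$$
Summing shows that $\omega Z\sum_{j\text{ trained}}A_{ij}$ equals $0$, or $-e^{A_{ii}}\Gamma_i$ if the diagonal is frozen.

Suppose that $\omega Z$ is bounded away from zero along a subsequence. Then the negative entries are bounded by (14), and so is the sum of the entries. Hence $Z$ is bounded, which contradicts $\omega\to0$. Therefore $\omega Z\to0$.

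For trained entries, (14) gives $\Gamma_j\le\omega Z$. For a frozen diagonal, $e^{A_{ii}}\Gamma_i$ is at most the sum of $\omega Z|A_{ik}|$ over the negative trained entries. Each such term also equals $|\Gamma_k|e^{-|A_{ik}|}$, so it tends to zero whether or not $A_{ik}$ stays bounded. In the limit, all $\Gamma_j\le0$, with equality on the support. This is (a).

(b) Perturb the logits by $U_{ij}/s_{ij}$ on the support of the limit $S$, and by zero elsewhere. If the diagonal is frozen, subtract a constant in each row to keep it fixed. The first two derivatives of the softmax along this line are polynomials in $S_n$. They converge to $U$ and to a matrix with zero row sums that vanishes where $S$ does. By (a), the gradient is orthogonal to the second matrix. The contribution of weight decay tends to zero, so (b) follows from the chain rule.

(c) This follows by continuity. ∎

*Proof of Theorem 4.2.* We use two standard facts.

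– A bounded gradient trajectory of a real-analytic function converges to a stationary point (Łojasiewicz, 1984).

– For a $C^1$ self-map of a manifold with everywhere invertible differential, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

The objective (E) is analytic and has compact sublevel sets. Apply the second fact to the time-one map of the flow. For almost every initialization, the flow then converges to a stationary point with positive semidefinite Hessian.

Work on the event of Lemma D.1(c), and let $(S,v)$ be any limit as in Lemma D.2. We claim that
$$\partial_a\Psi(S,a)\le-\nu/2. \tag{15}$$
By symmetry of the distractors, every row satisfies $\mathbb Et_i\ge1/(KL)$ and $\mathbb Et_i^3\ge\sum_m\pi_mx_{im}^3\ge1/(KL^3)$. There are three cases.

– **$a\ge D^{-5}$.** Here $\alpha=\bar\alpha a^3\ge D^{-16}$, so Lemmas D.1 and D.2(a) show that $(S,\alpha)$ is critical. By Lemma B.3, the derivative of $\mathcal L(S,\bar\alpha a^3)$ in $a$ is $-3\bar\alpha a^2\sum_i\lambda_i\le-D^{-13}$. Apply Lemma D.1(a).

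– **$a\le-D^{-5}$.** Since $\mathcal L$ is convex in $\alpha$, we have $\partial_\alpha\mathcal L\le-\frac12\sum_i\mathbb Et_i^3\le-D^{-2}$ for $\alpha\le0$. Conclude in the same way.

– **$|a|\le D^{-5}$.** Without Gaussian noise, $|F|\le2D^{-4}$, so $\psi(yF)=\frac12+O(D^{-4})$. The derivative of the risk is
$$-\sum_i\mathbb E\big[\psi(yF)(3\bar\alpha a^2t_i^3+\nu Rt_i)\big]\le-\frac{\nu RC}{3K}\le-\nu.$$
Apply Lemma D.1(b).

This proves (15). The first-order condition on the sphere and Lemma D.1(c) give $|\partial_a\Psi|\sqrt{1-a^2}\le d^{-3}$. Hence $1-a^2\le4d^{-5}$.

Along a unit-speed great circle with tangent $e$, the second derivative of the population risk is
$$\partial_a^2\Psi\,\langle e,w^*\rangle^2-a\,\partial_a\Psi.$$
It is at least $-d^{-3}$, and $\langle e,w^*\rangle^2\le1-a^2$. By (15), $a$ cannot be negative. Therefore $a\ge1-4d^{-5}$.

Lemmas D.1 and D.2 now show that $(S,\bar\alpha a^3)$ is stable, so Theorem 4.1 applies. Its items 1 and 3 are open conditions. Items 2 and 4 follow from upper bounds on the continuous quantities $\kappa_m$ and $W$. After enlarging the constants, all four items and the bound $a\ge1-d^{-4}$ hold in a neighborhood of $(S,v)$. By compactness, they hold at all stationary points of (E) with positive semidefinite Hessian once $\omega$ is small enough.

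Finally, $\mathbb E|yF-f|\le D^{O(1)}d^{-1/2}\le1/D$. Thus
$$\mathbb P[yF\le0]\le\mathbb P[f\le1]+\frac1D\le\frac W{\psi(1)}+\frac1D=O(C^7)e^{B-\mu}.\qquad∎$$

## E Proof of Theorem 5.1

Choose $\lceil L/(1+\varepsilon/2)\rceil$ sets, which leaves at least $\varepsilon L/4$ unchosen. Assign each row $i$ to a chosen set $m(i)$, as evenly as possible. Each chosen set receives between $C$ and $(1+\varepsilon/2)C+1$ rows. Define
$$\mathrm{leak}(S)=\sum_i(1-x_{i,m(i)}),\qquad\mathcal L_0=\min\{\mathcal L(S,\alpha):\mathrm{leak}(S)=0,\ |\alpha|\le\bar\alpha\}.$$
We claim that
$$\mathcal L(S,\alpha)\ge\mathcal L_0+D^{-2-o(1)}\quad\text{whenever }\mathrm{leak}(S)=1/D\text{ and }|\alpha|\le\bar\alpha. \tag{16}$$

**Case $\alpha\ge C^{-2}$.** Throughout the region $\mathrm{leak}\le1/D$, we have $\kappa_m\le(1+\varepsilon/2)\mu+1$. An image has no distractor with probability at least $1-M$, so
$$p_m\ge\pi_m(1-M)\psi(\kappa_m)\ge e^{-(1+\varepsilon/2)\mu}/D.$$
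On the other hand, $n_k\le q\le e^{-(1+\varepsilon)\mu}/D$. For $k\in\mathcal S_{m(i)}$ and $j\notin\mathcal S_{m(i)}$, (3) therefore gives $g_{ik}-g_{ij}\ge D^{-1-o(1)}$. Move all leaked mass back to the assigned sets along a segment. The risk decreases by at least $D^{-2-o(1)}$, which proves (16) in this case.

**Case $\alpha<C^{-2}$.** On images without distractors, $f\le3/C$, so $\mathcal L\ge\log2-o(1)$. For comparison, take zero leak and $\alpha=\bar\alpha$. The chosen sets have margin at least $\mu$ and total probability at least $1/(2K)$. Also $\mathbb E|f-\kappa_\ell|\le3M$. Thus
$$\mathcal L_0\le\Big(1-\frac1{2K}\Big)\log2+o(1),$$
and (16) follows.

Softmax matrices are dense among stochastic matrices, even with a frozen diagonal. There is therefore a nonempty bounded open set of initializations with $\mathrm{leak}<1/D$ and $\mathcal L<\mathcal L_0+D^{-3}$. By Lemma D.1, for small $\omega$ the objective (E) is below $\mathcal L_0+2D^{-3}$ on this set. It decreases along the flow. By (16) and Lemma D.1, the flow never reaches $\mathrm{leak}=1/D$. This proves item 1.

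At all times, an image without distractors whose signal set is unchosen has $|f|\le D^{-3}$. By Lemma D.1(a), the population risk is at least $\frac{\varepsilon}{4K}\log2-o(1)\ge\frac\varepsilon{8K}$. This proves item 2. ∎
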